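\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\begin{document}
\title{Who Opens? Pure Equilibria of the Discrete AI Race Always Exist and Are PLS-Complete with Twelve Frontrunners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Pure Equilibria of the AI Race}
\institute{}
\maketitle

\begin{abstract}
Mladenovic, Courville and Gidel model open-sourcing in the AI race as a game in which progress is affine in the actions and each team maximizes its lead over its best competitor. Their main theorem states that, with binary actions, deciding whether a non-trivial pure Nash equilibrium exists is NP-hard. They suggest extending it to arbitrary pure equilibria. We show that a pure equilibrium always exists, and that finding one is PLS-complete, even when the same twelve frontrunners stay ahead of all other teams at every profile. The non-trivial equilibrium problem is NP-complete already with two frontrunners, and polynomial with one. These two hardness results are for parameters written in binary, and both problems have pseudo-polynomial algorithms. When the number of frontrunners is unrestricted, the non-trivial equilibrium problem is strongly NP-complete, for discrete and for continuous actions. Finally, with continuous actions, one linear program and at most one best response produce a pure equilibrium in polynomial time.
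\end{abstract}

\section{Introduction}\label{sec:intro}

A team that releases an AI model receives help from the community, but it also helps its competitors. Mladenovic, Courville and Gidel~\cite{MCG} turn this trade-off into a winner-takes-all game and use its pure Nash equilibria to predict which teams open their models. Their main theorem concerns discrete actions: it is NP-hard to decide whether there is a \emph{non-trivial} pure equilibrium, that is, one in which some team is open. They leave open whether hardness persists when all pure equilibria count. To compute equilibria they give mixed-integer programs, for both discrete and continuous actions.

We settle the open question and determine the complexity of computing an equilibrium. We also address a natural objection to hardness results in this setting. A real race may have many participants, but few of them compete for first place. We show that the discrete game is hard even when this group has constant size.

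\medskip\noindent\textbf{Our assumptions:}

We keep the model of~\cite{MCG} unchanged. In particular, gains from different releases add up. Parameters are rational numbers written in binary. A game has $r$ \emph{frontrunners} if some fixed set of $r$ players is ahead of all the others at every profile. The total number of players is not bounded. All our hardness results hold with non-negative integer parameters.

\medskip\noindent\textbf{Our contributions:}

First, every discrete game has a pure equilibrium, and every sequence of profitable deviations is finite (Theorem~\ref{thm:exist}). The existence problem left open in~\cite{MCG} therefore has the answer ``yes'' on every input.

Our main result is that the hardness lies in the search. Finding \emph{any} pure equilibrium of the discrete game is PLS-complete, even with twelve frontrunners (Theorem~\ref{thm:pls}). We prove this by showing that it is PLS-hard to find a single-flip local minimum of the maximum of twelve affine functions on the Boolean cube.

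We also sharpen the main theorem of~\cite{MCG} to a classification for every number of frontrunners (Theorem~\ref{thm:nontrivial}), and we extend it to continuous actions (Theorem~\ref{thm:contnontrivial}). Finding a continuous equilibrium takes polynomial time (Theorem~\ref{thm:lp}). Table~\ref{tab:results} collects the results and shows the one case that we leave open.

\begin{table}[ht]
\centering\small
\caption{Complexity with $r$ frontrunners; ``-c.'' stands for complete.}\label{tab:results}
\begin{tabular}{l|cc|cc}
 & \multicolumn{2}{c|}{Discrete actions} & \multicolumn{2}{c}{Continuous actions}\\
 & \ find one\ \ & \ non-trivial exists?\ \ & \ find one\ \ & \ non-trivial exists?\\ \hline
$r=1$ & P & P & P & P\\
$r=2$ & P & weakly NP-c. & P & P\\
$3\le r\le 11$ & open & weakly NP-c. & P & P\\
fixed $r\ge12$\ \ & PLS-c. & weakly NP-c. & P & P\\
unrestricted & PLS-c. & strongly NP-c. & P & strongly NP-c.
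\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

\textbf{AI Race and Open Source Related Work}

The closest work is~\cite{MCG}, to which we owe the model and the questions. Earlier race models, such as that of Armstrong et al.~\cite{ABS}, concern safety precautions. Other recent models treat openness regulation~\cite{QLKH}, the welfare effects of releasing weights~\cite{Commey}, and competition on leaderboards~\cite{RFC}. These are different games, and we know of no later complexity result for the game of~\cite{MCG}.

\medskip\noindent\textbf{Potential Games Related Work}

Our existence proof gives a generalized ordinal potential in the sense of Monderer and Shapley~\cite{MS}. It is in the spirit of the sorted-load arguments for load balancing~\cite{EKM} and of the lexicographical improvement property of Harks et al.~\cite{HKM}. What makes such an argument available here is a normalization under which no player affects its own score.

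\medskip\noindent\textbf{Computational Complexity Related Work}

Johnson et al.~\cite{JPY} introduced the class PLS of local search problems whose objective values and improving neighbors can be computed in polynomial time. Finding a pure equilibrium is PLS-complete for congestion games~\cite{FPT} and for general potential games with two actions per player~\cite{Ahunbay}. These results do not cover the payoffs studied here. We reduce from local Max-Cut, shown PLS-complete by Sch\"affer and Yannakakis~\cite{SY} and, for maximum degree five, by Els\"asser and Tscheuschner~\cite{ET}.

Two of our tools are standard: packing many equations into the digits of one integer, as in Karp's reduction for Subset Sum~\cite{Karp}, and selecting among cases by large penalties. Our reduction from Clique is in the style of Gilboa and Zemel~\cite{GZ} and uses the Motzkin--Straus theorem~\cite{MoSt}. Non-trivial equilibria have also been studied in public goods games~\cite{GN}.

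\section{Model}\label{sec:model}

There are $k\ge2$ players. Player $i$ chooses $a_i\in A$, where $A=\{0,1\}$ in the discrete game and $A=[0,1]$ in the continuous game. Action $0$ is closed source and action $1$ is open source. As in~\cite{MCG}, progress and utility are
\[
\mu_i(\mathbf a)=d_i+\delta_i a_i+\sum_{j\ne i}\Delta_{ji}a_j,
\qquad
u_i(\mathbf a)=\mu_i(\mathbf a)-\max_{j\ne i}\mu_j(\mathbf a).
\]
Here $d_i$ is the baseline position, $\delta_i$ is the gain from the community, and $\Delta_{ji}$ is what $i$ gains when $j$ opens. After scaling, we may assume that all parameters are integers. An \emph{equilibrium} always means a pure Nash equilibrium. It is non-trivial if $\mathbf a\ne\mathbf 0$.

A non-empty set $F$ of players is a set of \emph{frontrunners} if $\mu_j(\mathbf a)>\mu_i(\mathbf a)$ for all $j\in F$, $i\notin F$ and $\mathbf a\in A^k$. The remaining players are \emph{followers}. We take $F$ as part of the input and write $r=|F|$. The condition is easy to check, since $\mu_j-\mu_i$ is affine. The set of all players always satisfies it.

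\medskip\noindent\textbf{Net progress form.}
Put $c_{ij}=\Delta_{ij}-\delta_i$ for $i\neq j$, and $\Gamma=\max_{i\ne j}|c_{ij}|$. Define
\[
\nu_j(\mathbf a)=\mu_j(\mathbf a)-\sum_{i}\delta_i a_i=d_j+\sum_{i\ne j}c_{ij}a_i,
\qquad
\Phi(\mathbf a)=\max_j\nu_j(\mathbf a).
\]
Then $u_i=\nu_i-\max_{j\ne i}\nu_j$, and $\nu_i$ does not depend on $a_i$. So player $i$ simply minimizes $\max_{j\ne i}\nu_j$. Call $i$ a \emph{leader} at $\mathbf a$ if $\nu_i(\mathbf a)=\Phi(\mathbf a)$.

\begin{lemma}[Profitable Deviations]\label{lem:dev}
The following hold for both action sets.
\begin{enumerate}[label=(\roman*)]
\item A profitable deviation by a non-leader strictly lowers $\Phi$.
\item A profitable deviation by a leader preserves $\Phi$ and makes that player the only leader.
\item A minimizer of $\Phi$ on $A^k$ is an equilibrium, or becomes one when any player with a profitable deviation moves to a best response.
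\end{enumerate}
\end{lemma}
\begin{proof}
A profitable deviation by $i$ preserves $\nu_i$ and strictly lowers $\max_{j\neq i}\nu_j$. Hence it leaves every $\nu_j$ with $j\ne i$ strictly below the old value of $\Phi$. This gives (i) and (ii).

By (i), only a leader can gain at a minimizer. After its best response the profile is still a minimizer, and by (ii) all other players are non-leaders. So nobody can gain. \qed
\end{proof}

\noindent\textbf{Games from affine functions.}
A point $x\in A^N$ is a \emph{local minimum} of a function $g$ if no change of a single coordinate within $A$ lowers $g$. All our reductions use the following construction.

\begin{lemma}[Game Construction]\label{lem:embed}
Let $g_1,\dots,g_r$, with $r\ge2$, be affine functions of $N$ variables with integer coefficients, and let $g=\max_j g_j$. One can build in polynomial time a game with $N$ followers and $r$ frontrunners whose equilibria, for either action set, are exactly the profiles $(x,\mathbf 0)$ with $x$ a local minimum of $g$. Its parameters are non-negative integers, bounded by a polynomial in $N$ and the largest absolute coefficient.
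\end{lemma}
\begin{proof}
Let $\Lambda$ be one more than the largest absolute coefficient, constant terms included, and put $D=(N+1)\Lambda+1$.
\begin{itemize}
\item Follower $i$ plays $x_i$. It has $d_i=0$, $\delta_i=\Lambda$, and $\Delta_{il}=\Lambda$ for every other follower $l$. For a frontrunner $j$, the gain $\Delta_{ij}$ is $\Lambda$ plus the coefficient of $x_i$ in $g_j$.
\item Frontrunner $j$ has $d_j=g_j(0)+D$, $\delta_j=1$, and $\Delta_{jl}=2$ for all $l\ne j$.
\end{itemize}
Let $\sigma=\sum_{j\in F}a_j$. Every follower has $\nu_i=\sigma$, and every frontrunner has
\[
\nu_j=g_j(x)+D+\sigma-a_j>\sigma .
\]
The action of a frontrunner raises the net progress of all its competitors at rate one, so $0$ is its strictly dominant action. When all frontrunners play $0$, each follower minimizes $g(x)+D$. \qed
\end{proof}

Repeating a function does not change $g$. So hardness obtained from Lemma~\ref{lem:embed} for one value of $r$ holds for every larger value.

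\section{Nash Equilibrium - Discrete Actions}\label{sec:discrete}

In this section $A=\{0,1\}$. We write $|x|$ for the number of ones in a bit vector $x$.

\subsection{The Existence of Pure Nash Equilibrium - Discrete Actions}

\begin{theorem}[Existence and Convergence]\label{thm:exist}
Every discrete game has an equilibrium. With integer parameters, every sequence of profitable deviations has at most $2k\Gamma+1$ steps. Finding an equilibrium is in PLS.
\end{theorem}
\begin{proof}
Let $\chi(\mathbf a)=1$ if some leader has a profitable deviation, and $\chi(\mathbf a)=0$ otherwise. Put $\Psi=2\Phi+\chi$. We apply Lemma~\ref{lem:dev}. A profitable deviation by a non-leader lowers $\Phi$ by at least one, so it lowers $\Psi$. A profitable deviation by a leader preserves $\Phi$. It also changes $\chi$ from $1$ to $0$, because the only leader now plays the better of its two actions.

Thus every profitable deviation lowers the integer $\Psi$. Any two values of $\Phi$ differ by at most $k\Gamma$, which gives the bound and existence. For membership in PLS, take $\Psi$ as the objective and the profitable deviations as the neighbors. \qed
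\end{proof}

Teams that revise their decisions one at a time therefore never cycle. They reach an equilibrium quickly when the parameters are small integers.

\subsection{Complexity of Non-Trivial Pure Nash Equilibrium - Discrete Actions}

The next theorem strengthens the main theorem of~\cite{MCG}. Our proof does not use the reduction given there, which needs an adjustment. The actions of its clause players enter no payoff, so by Theorem~\ref{thm:exist} the constructed game always has an equilibrium in which a clause player is open. Such auxiliary players must be made to prefer the closed action, as in Lemma~\ref{lem:embed}.

\begin{theorem}[Non-Trivial Equilibria]\label{thm:nontrivial}
Deciding whether a discrete game with $r$ frontrunners has a non-trivial equilibrium is
\begin{enumerate}[label=(\roman*)]
\item in P for $r=1$;
\item NP-complete, and solvable in pseudo-polynomial time, for every fixed $r\ge2$;
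\item strongly NP-complete when $r$ is unrestricted.
\end{enumerate}
\end{theorem}
\begin{proof}
Membership in NP is immediate.

\medskip\noindent\textbf{One Frontrunner:}
Let $F=\{1\}$. Follower $i$ minimizes $c_{i1}a_i$, whatever the others do. If some $c_{i1}\le0$, let every follower play its largest best response and let player $1$ best respond. This is a non-trivial equilibrium. Otherwise all followers must play $0$, and we check whether player $1$ then has a non-zero best response.

\medskip\noindent\textbf{Two Frontrunners:}
Take a Subset Sum instance with positive integers $w_1,\dots,w_n$ and target $T>0$. Put $s(x)=\sum_iw_ix_i-T$, add one more bit $y$, and define
\[
g_1=2s(x)-|x|-y,\qquad g_2=-2T(1-y)-|x|-y .
\]
Their maximum is
\[
g(x,0)=2s(x)-|x|,\qquad g(x,1)=2\max\{s(x),0\}-|x|-1 .
\]
If $y=0$ and $x\ne0$, or if $y=1$ and $s(x)>0$, then clearing any set bit of $x$ lowers $g$. If $y=1$ and $s(x)<0$, then clearing $y$ lowers $g$. The remaining points are $(0,0)$ and the points $(x,1)$ with $s(x)=0$. At these, every flip raises $g$, by $1$, $2w_i-1$ or $2T-1$. By Lemma~\ref{lem:embed}, the non-trivial equilibria correspond exactly to the solutions of the instance.

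\medskip\noindent\textbf{Algorithm for Fixed $r\ge2$:}
Every player's best competitor is a frontrunner. So whether $a_i$ is a best response depends only on $a_i$ and on the vector $v=(\nu_j(\mathbf a))_{j\in F}$. This vector lies in an integer box with at most $(k\Gamma+1)^r$ points. For each $v$ in the box, keep only the actions that pass the best-response test. Dynamic programming over the partial sums then decides whether a non-zero profile of kept actions produces $v$.

\medskip\noindent\textbf{Unrestricted $r$:}
We reduce from the question whether a graph has a clique of size $K\ge2$. We first replace every vertex by two adjacent twins and double $K$. Every maximal clique is then closed under twins, so each vertex outside it has at least two non-neighbors in it.

Let $Q_{ii}=0$. For $i\ne j$, let $Q_{ij}=2K$ on edges and $Q_{ij}=1$ on non-edges. Apply Lemma~\ref{lem:embed} to
\[
g_0(x)=2(K-1)\sum_ix_i,\qquad g_j(x)=(Qx)_j\quad\text{for each vertex }j .
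\]
All parameters are polynomially bounded. We show, for both action sets, that the clique number $\omega$ is at least $K$ if and only if $g$ has a non-zero local minimum.

\smallskip\noindent\textbf{Direction ($\Rightarrow$):}
Let $x$ be the indicator vector of a maximal clique of size $m\ge K$. For $j$ in the clique, $g_j(x)=2K(m-1)$. This is the maximum, since $g_0(x)=2(K-1)m$ and $g_j(x)\le2K(m-2)+2$ for $j$ outside the clique. Raising a coordinate lowers no function. Lowering $x_j$ for $j$ in the clique leaves $g_j$ unchanged. So $x$ is a local minimum.

\smallskip\noindent\textbf{Direction ($\Leftarrow$):}
Let $x\ne0$ be a local minimum. If $x_i>0$, setting $x_i=0$ strictly lowers every function except $g_i$. Hence $g_i(x)=g(x)\ge g_0(x)$. The probability vector $p=x/\sum_ix_i$ therefore satisfies $p^\top Qp\ge2K-2$.

The Motzkin--Straus theorem~\cite{MoSt} states that $p^\top\mathcal Ap\le1-1/\omega$ for every probability vector $p$, where $\mathcal A$ is the adjacency matrix. Since $Q_{ij}\le(2K-1)\mathcal A_{ij}+1$, we obtain
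\[
2K-2\le 2K-\frac{2K-1}{\omega}.
\]
Thus $\omega\ge K-\frac12$, and so $\omega\ge K$. \qed
\end{proof}

So even in a race between two dominant teams, it is hard to tell whether the all-closed outcome has a stable alternative.

\subsection{Complexity of Finding Pure Nash Equilibrium - Discrete Actions}

We now accept any equilibrium, trivial or not.

\begin{theorem}[Main Theorem]\label{thm:pls}
Finding an equilibrium of the discrete game, with parameters written in binary, is PLS-complete. This holds for every fixed number $r\ge12$ of frontrunners and with non-negative integer parameters.
\end{theorem}

With a constant number of frontrunners we cannot spend one on each constraint of the source problem. We pack all constraints into the digits of one number instead, which we can inspect only through interval tests. The difficulty is that every non-solution, however malformed, must still have an improving flip. We first express local Max-Cut as a list of instructions guarded by interval tests. We then realize any such list with twelve affine functions.

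\medskip\noindent\textbf{Local Max-Cut Problem:}
The input is a graph on $\{1,\dots,n\}$ with non-negative integer edge weights. A vertex is \emph{unhappy} in a cut $\xi\in\{0,1\}^n$ if moving it to the other side increases the weight of the cut. Finding a cut with no unhappy vertex is PLS-complete on graphs of maximum degree five~\cite[Theorem~2]{ET}.

\begin{definition}[Interval Program]
An interval program for a target set $X\subseteq\{0,1\}^N$ consists of affine functions $C$ and $S$ with integer coefficients and a list of instructions $q=(I_q,h_q,\beta_q,J_q,h'_q)$. Here $I_q,J_q$ are non-empty bounded integer intervals, $h_q,h'_q$ are integers, and $\beta_q\in\{0,1\}$. We call $h_q$ the height of $q$, and we say that $q$ applies at $x$ if $S(x)\in I_q$. Every state $x\in\{0,1\}^N$ and every instruction $q$ must satisfy:
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item Some instruction applies at $x$.
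\item If $S(x)\in J_q$, then some instruction of height at most $h'_q$ applies at $x$.
\item If $q$ applies at $x$ and $x\notin X$, then flipping some bit of value $\beta_q$ gives a state $x'$ with $S(x')\in J_q$ and $C(x')+h'_q<C(x)+h_q$.
\end{enumerate}
\end{definition}

\begin{lemma}[From Max-Cut to an Interval Program]\label{lem:program}
Given a weighted graph of maximum degree five, one can build in polynomial time an interval program whose states contain a cut $\xi$, and whose target set consists of the states in which no vertex is unhappy.
\end{lemma}
\begin{proof}
Each vertex keeps a record of its neighborhood, which makes the cut weight linear. To move a vertex, the program erases the at most six records that mention it, moves it, and writes the records again. A second set of records is used to read a record before erasing it.

\medskip\noindent\textbf{Codes:}
List the closed neighborhood of $u$ as $N[u]=\{v_0,\dots,v_m\}$, where $m\le5$, and put
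\[
\gamma_u(\xi)=64+\sum_{j=0}^m2^j\xi_{v_j}\in[64,127].
\]
The possible values of $\gamma_u$ are the \emph{codes} of $u$. A code $e$ determines $\xi$ on $N[u]$. So it determines the weight $f_u(e)$ of the uncut edges at $u$. It also determines whether $u$ is unhappy, in which case we call $e$ an \emph{unhappy code}. Moving an unhappy vertex lowers $f(\xi)=\sum_uf_u(\gamma_u(\xi))$ by at least one.

\medskip\noindent\textbf{Bits and Digits:}
A state consists of $\xi$ and, for each $u$, a \emph{main block} of bits $y_{u,e}$ and a \emph{scratch block} of bits $y'_{u,e}$, indexed by the codes $e$ of $u$. Define the main, scratch and signal digits
\[
E_u=\gamma_u(\xi)-\sum_e e\,y_{u,e},\qquad
E'_u=\gamma_u(\xi)-\sum_e e\,y'_{u,e},\qquad
G_u=\sum_{e\text{ unhappy}}e\,y_{u,e}.
\]
Since codes lie in $[64,127]$, the digit of a main or scratch block has two properties.
\begin{itemize}
\item It is at least $64$ exactly when the block is \emph{empty}, meaning that no bit is set. It then equals $\gamma_u(\xi)$.
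\item It is $0$ exactly when the block is \emph{correct}, meaning that the bit with index $\gamma_u(\xi)$ is set and no other bit is.
\end{itemize}
All digits lie in $[-2^{13},2^{13}]$. Put $B=2^{14}+1$. Let $S$ be the integer whose balanced base-$B$ digits, from the most significant, are
\[
E_n,\dots,E_1,\ E'_n,\dots,E'_1,\ G_n,\dots,G_1 .
\]
Then $S$ is affine in the state. Strings of $3n$ digits from $[-2^{13},2^{13}]$, in lexicographic order, represent consecutive integers. So the strings with a given prefix $\pi$ form an interval, which we denote by $[\pi]$. The strings in which $\pi$ is followed by a digit greater than $e$ also form an interval, denoted by $[\pi,{>}e]$.

\medskip\noindent\textbf{Repairs:}
Consider a block, a prefix $\pi$ that specifies all the digits before its digit, and a value $e$ for its digit. The corresponding \emph{repair} is an instruction with $I=[\pi,e]$ and the following data.
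\begin{itemize}
\item If $e<64$, then $\beta=1$ and $J=[\pi,{>}e]$. The block is non-empty, and the flip clears any of its set bits.
\item If $e\ge64$, then $\beta=0$ and $J=[\pi,0]$. The block is empty, and the flip sets its bit with index $e$. (If $e$ is not a code, the instruction applies at no state.)
\end{itemize}
A bit of a block affects no digit before that block's digit. So whenever a repair applies, its flip leads into $J$.

A repair of a block of vertex $u$ with digit $e$ has \emph{rank} $\rho(u,e)=Bu-e$. With $P=B(n+1)$ we have $2\le\rho(u,e)<P$. Moreover,
\begin{equation}\label{eq:rank}
\rho(u',e')<\rho(u,e)\quad\text{if $u'<u$, or if $u'=u$ and $e'>e$.}
\end{equation}

\noindent\textbf{Clean Vectors:}
Let $E=(E_n,\dots,E_1)$ be a vector of main digits with support $U$. Call $E$ \emph{clean} if $|U|\le6$ and $E_u$ is a code of $u$ for each $u\in U$. There are $O(n^6)$ clean vectors. A clean vector is \emph{active} if some $v\in U$ has $U\subseteq N[v]$ and $E_v$ an unhappy code. In that case we fix one such \emph{witness} $v$. Put $\kappa(E)=-|U|$ if $E$ is active, and $\kappa(E)=|U|$ otherwise. Define
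\[
C=13P\sum_{u,e}f_u(e)\,y_{u,e},
\qquad
\theta(E)=13P\sum_{u\in U}f_u(E_u)+P\kappa(E).
\]
If a state $x$ has clean main digits $E$, its main blocks are empty on $U$ and correct elsewhere. Hence
\begin{equation}\label{eq:clean}
C(x)+\theta(E)=P\bigl(13f(\xi)+\kappa(E)\bigr).
\end{equation}

\noindent\textbf{Instructions:}
Each clean vector $E$ has a \emph{group} of instructions, built from two types.
\begin{itemize}
\item A \emph{scratch repair} at $(u,e)$ is the repair of the scratch block of $u$ with prefix $(E,0,\dots,0)$ and digit $e$. It has $h=\theta(E)+\rho(u,e)$ and $h'=h-1$.
\item A \emph{move} flips a specified bit, whose value $\beta$ is determined by $I$. It turns $E$ into a specified clean vector $E^+$. It has $h=\theta(E)$, $J=[E^+]$ and $h'=\theta(E^+)+P-1$.
\end{itemize}
The group of $E$ is as follows.
\begin{enumerate}[label=(\alph*)]
\item \emph{$E\ne0$ is not active.} There is one move, with $I=[E]$. It sets $y_{u,E_u}$ for $u=\max U$. So $E^+$ is $E$ with $E_u$ replaced by $0$.

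\item \emph{$E$ is active with witness $v$, and $U=N[v]$.} There is one move, with $I=[E]$. It flips $\xi_v$, whose value is recorded in $E_v$. The vector $E^+$ is obtained by toggling the entry for $v$ in each code $E_u$ with $u\in U$. No other main digit depends on $\xi_v$.

\item \emph{$E$ is active with witness $v$, and $U\ne N[v]$.} Fix $w\in N[v]\setminus U$. Include the scratch repairs at $(u,e)$ for $u>w$ and $e\ne0$, and at $(w,e)$ for all $e<64$, including $e=0$.

For each code $e$ of $w$, include a move with $I=[E,0,\dots,0,e]$, where $e$ is in position $E'_w$. It clears $y_{w,e}$. This bit is set, because $E'_w=e$ gives $\gamma_w(\xi)=e$ and $E_w=0$. Here $E^+$ is $E$ with $E_w$ replaced by $e$.

\item \emph{$E=0$.} Include the scratch repairs at $(u,e)$ for all $u$ and all $e\ne0$. All main blocks are correct, so $G_v=\gamma_v(\xi)$ if $v$ is unhappy and $G_v=0$ otherwise.

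For each $v$ and each unhappy code $e$ of $v$, include a move with $I=[0,\dots,0,e]$, where $e$ is in position $G_v$. It clears $y_{v,e}$, and the only non-zero entry of $E^+$ is $E^+_v=e$. Also include a \emph{final} instruction with $I=J=\{0\}$, $h=h'=\theta(0)=0$ and $\beta=0$.
\end{enumerate}
Let $W$ be a positive integer that exceeds all heights defined so far and all absolute coefficients of $C$. For every $u$ and every digit $e\ne0$, add the \emph{main repair} at $(u,e)$. This is the repair of the main block of $u$ with the all-zero prefix and digit $e$. It has $h=W\rho(u,e)$ and $h'=h-W$.

The list has polynomial length, and all numbers have polynomially many bits.

\medskip\noindent\textbf{Property (P1):}
We first note the following fact.
\begin{quote}
$(*)$ At every state with clean main digits $E$, some instruction in the group of $E$ applies. Its height is at most $\theta(E)+P-1$.
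\end{quote}
This is clear in (a) and (b). In (c), use the leading non-zero scratch digit with index above $w$, or the digit $E'_w$ if there is none. In (d), use the leading non-zero digit of $S$, or the final instruction if $S=0$.

So $(*)$ covers the states with $E=0$. At every other state, the main repair for the leading non-zero main digit applies.

\medskip\noindent\textbf{Property (P2):}
For moves this follows from $(*)$ for $E^+$. For the final instruction it is trivial.

Consider a state in the interval $J$ of a main repair at $(u,e)$. If its main digits are not all zero, the main repair for the leading non-zero one applies. By~\eqref{eq:rank} it has smaller rank, so its height is at most $h'$. If the main digits are all zero, $(*)$ gives an instruction of height less than $W\le h'$.

Consider a state in the interval $J$ of a scratch repair at $(u,e)$ in the group of $E$. By $(*)$, an instruction of the same group applies. A move or the final instruction has height $\theta(E)\le h'$. Suppose instead that it is a scratch repair at $(u',e')$. Repairs with digit $0$ occur only in case (c), at the index $w\le u$. This excludes $u'>u$. It also excludes $u'=u$ when $e\ge64$, because then $e'=0$, while in case (c) we have $u>w$. In all other cases~\eqref{eq:rank} gives a smaller rank, and hence a height of at most $h'$.

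\medskip\noindent\textbf{Property (P3):}
The final instruction applies only when no vertex is unhappy. For every other instruction we have exhibited a flip that leads into $J$, so only the inequality remains. A scratch repair preserves $C$ and has $h'=h-1$. A main repair changes $C$ by less than $W=h-h'$.

Every move lowers $13f+\kappa$ by at least one. In (a), the cut is unchanged and $\kappa(E^+)\le|U|-1$. In (b), $f$ falls by at least one and $\kappa$ rises by at most $12$. In (c) and (d), the cut is unchanged and $E^+$ is active, with $\kappa(E^+)=\kappa(E)-1$. By~\eqref{eq:clean},
\[
C(x')+h'=C(x')+\theta(E^+)+P-1\le C(x)+\theta(E)-1<C(x)+h .
\]
This proves (P3). \qed
\end{proof}

\begin{lemma}[Twelve Affine Functions Suffice]\label{lem:twelve}
Given an interval program for $X\subseteq\{0,1\}^N$, one can build in polynomial time twelve affine functions with integer coefficients, in the bits $x$ and further bits, such that every local minimum of their maximum has $x\in X$.
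\end{lemma}
\begin{proof}
\textbf{Normalization:}
Shift $S$ and all intervals by a common constant, so that the values of $S$ and all intervals lie in $[R,2R-1]$ for a positive integer $R$. Shift $C$ so that it is non-negative. Shift all $h_q$ and $h'_q$ by a common constant so that they are non-negative. Then multiply $C$ and all $h_q,h'_q$ by $12$. Properties (P1)--(P3) still hold, and the two sides of the inequality in (P3) now differ by at least $12$. Put $H=9+\max_qh_q$.

\medskip\noindent\textbf{Bits and Modes:}
Add $N$ padding bits $z$, and one bit for each \emph{token}. The \emph{ordinary} tokens are $(q,0)$ and $(q,1)$ for each instruction $q$. There are two further tokens, $\mathsf{reset}$ and $\mathsf{start}$. A token is \emph{present} if its bit is set. A \emph{configuration} is an assignment to all the bits. Put
\[
b=|x|+|z|-N,\qquad t=\text{the number of tokens present}.
\]
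The four \emph{modes} are the pairs $(\hat b,\hat t)\in\{0,1\}\times\{1,2\}$. In each mode, each token has a window and a weight, given by the following table.
\begin{center}\small
\begin{tabular}{cl|cc|cc}
 & & \multicolumn{2}{c|}{$\hat t=1$} & \multicolumn{2}{c}{$\hat t=2$}\\
row\ \ & token & \ window\ \ & \ weight\ \ & \ window\ \ & \ weight\\ \hline
1 & $(q,\hat b)$ with $\hat b=\beta_q$ & $I_q$ & $h_q$ & $I_q$ & $h_q+2$\\
2 & $(q,\hat b)$ with $\hat b\ne\beta_q$ & $I_q$ & $h_q+6$ & $I_q$ & $h_q+8$\\
3 & $(q,1-\hat b)$ with $\hat b\ne\beta_q$\ \ & $J_q$ & $h'_q+11$ & $[0,0]$ & $2$\\
4 & $(q,1-\hat b)$ with $\hat b=\beta_q$ & $I_q$ & $h_q+5$ & $[0,0]$ & $2$\\
5 & $\mathsf{reset}$ & $[0,2R]$ & $H+2$ & $[-2R,2R]$ & $H+1$\\
6 & $\mathsf{start}$ & $[0,2R]$ & $H$ & $[0,0]$ & $0$
\end{tabular}
\end{center}
For a mode $m=(\hat b,\hat t)$, let $s^-_m$, $s^+_m$ and $w_m$ be the sums, over the tokens present, of the left endpoints, the right endpoints and the weights. These are linear functions of the token bits.

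\medskip\noindent\textbf{The Twelve Functions:}
For each mode $m=(\hat b,\hat t)$ put
\[
\phi_m=\max\Bigl\{\,C(x)+w_m,\ \ L_{\hat t}\bigl(s^-_m-S(x)\bigr),\ \ L_{\hat t}\bigl(S(x)-s^+_m\bigr)\Bigr\}\ \ge 0 .
\]
We choose integers $L_1$, $L_2$ and $M$ in this order, so that at every configuration
\begin{itemize}
\item $L_1$ exceeds $C+w_m$ for all four modes;
\item $L_2$ exceeds $L_1$ and both functions $\phi_m$ with $\hat t=1$;
\item $M$ exceeds all four functions $\phi_m$.
\end{itemize}
Summing absolute coefficients gives such integers with polynomially many bits. Let $\lambda_0(s)=-s$ and $\lambda_1(s)=s-1$, and define
\[
g=\max_{m=(\hat b,\hat t)}\Bigl(\phi_m+M\lambda_{\hat b}(b)+M\lambda_{\hat t-1}(t-1)\Bigr).
\]
This is a maximum of $4\cdot3=12$ affine functions. We show that every configuration with $x\notin X$ has a flip that lowers $g$.

\medskip\noindent\underline{Case 1:} \emph{$(b,t)$ is not a mode.}
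For an integer $s$, the value $\max\{\lambda_0(s),\lambda_1(s)\}$ is the distance from $s$ to $\{0,1\}$. So every configuration satisfies
\[
M\eta\le g<M(\eta+1),\qquad\text{where }\eta=\operatorname{dist}(b,\{0,1\})+\operatorname{dist}(t,\{1,2\}).
\]
Here $\eta>0$. Flipping a suitable bit of $x$ or $z$, or a suitable token bit, lowers $\eta$ by one. This lowers $g$.

\medskip
From now on $m=(b,t)$ is a mode. The terms of the other three modes are then negative, so $g=\phi_m$. Call the configuration \emph{valid} if $s^-_m\le S(x)\le s^+_m$, and call $w_m$ its weight. A valid configuration has $g=C(x)+w_m<L_1$. An invalid one has $g\ge L_t$.

\medskip\noindent\underline{Case 2:} \emph{the configuration is invalid.}
If $t=2$, removing either token gives $g<L_2$. If $t=1$, the token is ordinary, and we add $\mathsf{reset}$. The new summed window contains $[0,2R]$. So the new configuration is valid and has $g<L_1$.

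\medskip
In the remaining two cases, each flip that we name leads to a valid configuration. It therefore suffices to compare the values of $C(x)+w_m$.

\medskip\noindent\underline{Case 3:} \emph{the configuration is valid and $t=2$.}
\begin{itemize}
\item If the tokens are $\mathsf{reset}$ and an ordinary token, remove the ordinary one. The weight falls from at least $H+3$ to $H+2$.
\item If they are $\mathsf{reset}$ and $\mathsf{start}$, remove $\mathsf{reset}$. The weight falls from $H+1$ to $H$.
\item Otherwise exactly one token comes from rows 1--2. Indeed, two such tokens would give $s^-_m\ge2R>S(x)$, and none would give $s^+_m=0<S(x)$. If this token is $(q,b)$, validity means $S(x)\in I_q$. Remove the other token. The weight falls by at least $2$.
\end{itemize}

\noindent\underline{Case 4:} \emph{the configuration is valid and $t=1$.}
We go through the rows of the table.
\begin{itemize}
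\item \emph{Row 1.} Instruction $q$ applies at $x\notin X$, and $b=\beta_q$. Make the flip given by (P3). It changes $b$ to $1-b$, so the token moves to row 3. We have $S(x')\in J_q$ and $C(x')+h'_q+11<C(x)+h_q$.
\item \emph{Row 2.} Flip a padding bit of value $b$. Such a bit exists. If $b=1$, then $|z|=N+1-|x|\ge1$. If $b=0$, then $\beta_q=1$, so (P3) gives $|x|\ge1$ and hence $|z|<N$. The token moves to row 4, and the weight falls from $h_q+6$ to $h_q+5$.
\item \emph{Row 3.} Here $S(x)\in J_q$. By (P2), an instruction $p$ with $h_p\le h'_q$ applies at $x$. Add $(p,b)$. The new weight is at most $h_p+10<h'_q+11$.
\item \emph{Row 4.} Here $S(x)\in I_q$. Add $(q,b)$. The weight falls from $h_q+5$ to $h_q+4$.
\item \emph{Row 5.} Add $\mathsf{start}$. The weight falls from $H+2$ to $H+1$.
\item \emph{Row 6.} By (P1), some instruction $p$ applies at $x$. Add $(p,b)$. The new weight is at most $h_p+8<H$.
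\end{itemize}
The four cases cover every configuration with $x\notin X$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:pls}]
Membership in PLS is part of Theorem~\ref{thm:exist}. Given a local Max-Cut instance of maximum degree five, apply Lemmas~\ref{lem:program}, \ref{lem:twelve} and~\ref{lem:embed} in turn. This builds, in polynomial time, a game with twelve frontrunners and non-negative integer parameters. At any equilibrium, the actions of the followers form a local minimum of $g$. The bits $\xi$ among them therefore form a cut with no unhappy vertex. This is a PLS-reduction. For $r>12$, repeat one of the twelve functions. \qed
\end{proof}

Unless every problem in PLS can be solved in polynomial time, no polynomial-time procedure finds a stable outcome in every such race. For contrast, we record that the search is easy with two frontrunners. This case amounts to load balancing on two unrelated machines (see~\cite{EKM} for that model), and we claim no novelty for the greedy argument.

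\begin{proposition}\label{prop:two}
With at most two frontrunners, an equilibrium of the discrete game can be found in polynomial time.
\end{proposition}
\begin{proof}
With one frontrunner, the followers have dominant actions and the frontrunner best responds to them. Now let $F=\{1,2\}$. Each frontrunner minimizes the net progress of the other, so it has a weakly dominant action. So does each follower with $c_{i1}c_{i2}\ge0$. Fix these actions.

Every remaining follower $i$ \emph{backs} one frontrunner $j$, namely the one for which its current action gives the larger $\nu_j$. Write $j'$ for the other frontrunner. Switching is profitable exactly when $\nu_j-\nu_{j'}>|c_{ij'}|$. Put $m_i=\min\{|c_{i1}|,|c_{i2}|\}$, and initially let $i$ back a frontrunner $j$ with $|c_{ij}|=m_i$. Process these followers once, in non-increasing order of $m_i$, and let each switch if that is profitable.

Suppose that $i$ switches from $j$ to $j'$. Then $\nu_j-\nu_{j'}$ falls, so the processed backers of $j$ still best respond. The new value of $\nu_{j'}-\nu_j$ is less than $|c_{ij}|=m_i$. Every processed follower $l$, including $i$, has $|c_{lj}|\ge m_i$. So the processed backers of $j'$ also best respond. By induction, the pass ends at an equilibrium. \qed
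\end{proof}

\section{Nash Equilibrium - Continuous Actions}\label{sec:continuous}

We now let $A=[0,1]$, so that a team may release part of its work.

\subsection{The Existence of Pure Nash Equilibrium - Continuous Actions}

Existence is proved in~\cite{MCG} by a fixed-point theorem. Lemma~\ref{lem:dev}(iii) gives a direct proof, since $\Phi$ attains its minimum on $[0,1]^k$. We can also describe the whole equilibrium set.

Assume $r\ge2$. Let $\succeq$ be a ranking of $F$, with ties allowed, and let $T_i$ be the set of top-ranked players in $F\setminus\{i\}$. Let $\mathcal P_\succeq$ be the polytope of all $\mathbf a\in[0,1]^k$ such that
\begin{itemize}
\item $\nu_j(\mathbf a)\ge\nu_l(\mathbf a)$ whenever $j\succeq l$;
\item $a_i=0$ whenever $c_{ij}>0$ for all $j\in T_i$;
\item $a_i=1$ whenever $c_{ij}<0$ for all $j\in T_i$.
\end{itemize}

\begin{lemma}[The Equilibrium Set]\label{lem:polytopes}
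For $r\ge2$, the set of equilibria of the continuous game is the union of the polytopes $\mathcal P_\succeq$.
\end{lemma}
\begin{proof}
Let $T_i(\mathbf a)\subseteq F\setminus\{i\}$ be the set of best competitors of $i$ at $\mathbf a$. The function $\max_{j\ne i}\nu_j$ is convex in $a_i$. Its left and right derivatives are the minimum and the maximum of $c_{ij}$ over $j\in T_i(\mathbf a)$. So $a_i$ is a best response exactly when both of the following hold:
\begin{itemize}
\item $a_i=0$, or $c_{ij}\le0$ for some $j\in T_i(\mathbf a)$;
\item $a_i=1$, or $c_{ij}\ge0$ for some $j\in T_i(\mathbf a)$.
\end{itemize}
An equilibrium therefore lies in the polytope of the ranking that it induces. Conversely, a point of $\mathcal P_\succeq$ has $T_i\subseteq T_i(\mathbf a)$ for all $i$, so it satisfies both conditions. \qed
\end{proof}

\subsection{Complexity of Finding Pure Nash Equilibrium - Continuous Actions}

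\begin{theorem}[Polynomial-Time Algorithm]\label{thm:lp}
An equilibrium of the continuous game can be found in polynomial time, for any number of frontrunners.
\end{theorem}
\begin{proof}
Solve the linear program
\[
\min\bigl\{\,v:\ \nu_j(\mathbf a)\le v\ \text{ for all } j,\quad \mathbf a\in[0,1]^k\bigr\}.
\]
Its solution minimizes $\Phi$. If some player has a profitable deviation, move that player to a best response. A best response is computed by a linear program in two variables. By Lemma~\ref{lem:dev}(iii), the result is an equilibrium. \qed
\end{proof}

The integer variables of the formulation in~\cite{MCG} are thus not needed to find one equilibrium. Asking for a non-trivial one is harder.

\begin{theorem}[Non-Trivial Equilibria]\label{thm:contnontrivial}
Deciding whether a continuous game has a non-trivial equilibrium is in P for every fixed number of frontrunners. It is strongly NP-complete when that number is unrestricted.
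\end{theorem}
\begin{proof}
For $r=1$, the argument for Theorem~\ref{thm:nontrivial}(i) applies, with the largest best response of the frontrunner found by linear programming. For $r\ge2$, Lemma~\ref{lem:polytopes} shows that a non-trivial equilibrium exists exactly when some $\mathcal P_\succeq$ contains a point with $\sum_ia_i>0$. For a given ranking this is a linear program. The problem is therefore in NP, with the ranking as a certificate. For fixed $r$ it is in P, since the number of rankings is constant. The reduction from Clique in Theorem~\ref{thm:nontrivial}(iii) was proved for both action sets, and it gives strong NP-hardness. \qed
\end{proof}

\section{Discussion}

In the race of~\cite{MCG}, a deterministic stable outcome always exists. How hard it is to compute depends on the available actions. With partial releases, linear programming suffices. With all-or-nothing releases, the problem is as hard as any local search problem in PLS, even if only twelve teams can ever lead. This hardness requires parameters of high precision, since Theorem~\ref{thm:exist} gives fast convergence for small integers.

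We have not determined the exact number of frontrunners at which the discrete search problem becomes PLS-complete: the cases $3\le r\le11$ remain open. Our existence proof also relies on additive gains, which allow the community gains to be subtracted from all scores at once. It would be useful to know which interactions between releases preserve the existence of a pure equilibrium.

\begin{thebibliography}{99}

\bibitem{Ahunbay}
Ahunbay, M.\c{S}., Goldberg, P.W., Lock, E., Mertikopoulos, P., Pradelski, B.S.R., Tarbush, B.: Avoiding the worst: The computational complexity of not worst-responding. arXiv:2602.10966 (2026)

\bibitem{ABS}
Armstrong, S., Bostrom, N., Shulman, C.: Racing to the precipice: A model of artificial intelligence development. AI \& Society \textbf{31}(2), 201--206 (2016)

\bibitem{Commey}
Commey, D.: Who does withholding delay? A welfare model of open-weight AI release under asymmetric proliferation. arXiv:2607.22957 (2026)

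\bibitem{ET}
Els\"asser, R., Tscheuschner, T.: Settling the complexity of local Max-Cut (almost) completely. In: ICALP (2011). Theorem numbering as in arXiv:1004.5329

\bibitem{EKM}
Even-Dar, E., Kesselman, A., Mansour, Y.: Convergence time to Nash equilibrium in load balancing. ACM Transactions on Algorithms \textbf{3}(3) (2007)

\bibitem{FPT}
Fabrikant, A., Papadimitriou, C.H., Talwar, K.: The complexity of pure Nash equilibria. In: STOC, pp. 604--612 (2004)

\bibitem{GZ}
Gilboa, I., Zemel, E.: Nash and correlated equilibria: Some complexity considerations. Games and Economic Behavior \textbf{1}(1), 80--93 (1989)

\bibitem{GN}
Gilboa, M., Nisan, N.: Complexity of public goods games on graphs. arXiv:2207.04238 (2022)

\bibitem{HKM}
Harks, T., Klimm, M., M\"ohring, R.H.: Strong equilibria in games with the lexicographical improvement property. International Journal of Game Theory \textbf{42}, 461--482 (2013)

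\bibitem{JPY}
Johnson, D.S., Papadimitriou, C.H., Yannakakis, M.: How easy is local search? Journal of Computer and System Sciences \textbf{37}(1), 79--100 (1988)

\bibitem{Karp}
Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85--103. Plenum (1972)

\bibitem{MCG}
Mladenovic, A., Courville, A., Gidel, G.: Why open source? A game-theoretic analysis of the AI race. arXiv preprint (April 2026)

\bibitem{MS}
Monderer, D., Shapley, L.S.: Potential games. Games and Economic Behavior \textbf{14}(1), 124--143 (1996)

\bibitem{MoSt}
Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a theorem of Tur\'an. Canadian Journal of Mathematics \textbf{17}, 533--540 (1965)

\bibitem{QLKH}
Qiu, T., Laufer, B., Kleinberg, J., Heidari, H.: Modeling the economic impacts of AI openness regulation. arXiv:2507.14193 (2025)

\bibitem{RFC}
Raman, N., Fang, F., Chen, Y.: Strategic competition and convergence in LLM leaderboards. arXiv:2611.09780 (2026)

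\bibitem{SY}
Sch\"affer, A.A., Yannakakis, M.: Simple local search problems that are hard to solve. SIAM Journal on Computing \textbf{20}(1), 56--87 (1991)

\end{thebibliography}

\end{document}
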